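# Generic absence of a symmetric phase for long sequences in a recurrent neural network with synaptic noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network of binary units with synchronous updating and a self-interaction, in which Hebbian synapses compete with symmetric couplings between consecutive patterns of a cyclic sequence. The known phase diagrams, computed for short sequences, contain a large symmetric phase in which all patterns have about the same overlap. We prove that at positive temperature, for all parameters outside an explicit set of measure zero, this phase disappears when the sequence is long. At finite loading, every stable fixed point or period-two cycle other than the paramagnet has an overlap with some pattern that is bounded below independently of the length. Where the paramagnet is unstable, such a bound also holds in equilibrium at small extensive loading. When both kinds of synapses are present, stable fixed points are exponentially localised along the sequence in two regimes: a Hebbian weight at least twice the sequential one, or a non-negative self-interaction and an explicit range of temperatures below the critical one, $T_c$. In the second regime we determine all stable states as $T\to T_c$. They have a hyperbolic-secant profile of width proportional to $(T_c-T)^{-1}$, provided the sequence is much longer than this width.

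## 1. Introduction

Uncorrelated pictures shown to a monkey in a fixed order come to evoke correlated cortical activity, and the correlation decreases with their separation in the sequence [1]. Griniasty, Tsodyks and Amit [2] reproduced this effect by adding couplings between consecutive patterns to the Hebbian rule. In the absence of noise they found an attractor that involves only a few neighbouring patterns, however long the sequence is.

This selectivity has appeared to be fragile. In the phase diagrams for asynchronous dynamics [3–5], correlated attractors occupy a region of low noise. Most of the remaining ordered region is a symmetric phase, in which all overlaps are nearly equal and the stimulus is forgotten. Metz and Theumann [6,7] found such a phase for synchronous dynamics too, together with period-two cycles whose correlations do not decay to zero. In [7] they included a self-interaction, took $c=10$ patterns in the sequence, and expected the phase boundaries to depend only weakly on $c$. The diagrams in [3,4] have $c=13$, whereas the experiment used about a hundred pictures. Longer sequences have been treated numerically at zero temperature, in order to find what controls the span of the correlations [8,9]. We know of no theorem on the stable states of a long sequence in the presence of noise.

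For the purely Hebbian rule, symmetric mixtures are stable only at low temperature, if at all [10]. Sequential couplings change the situation. They penalise any variation of the overlap along the sequence, and for fixed $c$ the uniform state is the first fixed point to branch off the paramagnet.

The purpose of this paper is to show that the symmetric phase is nevertheless an effect of the short sequences that were used. Binary patterns have a negative fourth cumulant, which adds a cubic term to the equation for the overlap profile. The condition that makes a spread-out state stable against a change of amplitude also makes this term self-focusing. Gathering the overlap on $L$ patterns then gains a free energy of order $1/L$ and costs only order $1/L^2$. This is the mechanism of modulational instability [11] and of localisation in the discrete nonlinear Schrödinger equation [12]. The main difficulty is to apply it to every stable state, including cycles, without an ansatz for the profile.

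Section 2 defines the model. Section 3 derives the stability condition, an expansion in small overlaps and the exceptional set of parameters. Section 4 contains four theorems and their proofs, and section 5 discusses their scope.

## 2. The model

The network is that of [7]. It has $N$ units $\sigma_i^t=\pm1$, updated simultaneously and independently according to

$$\mathrm{Prob}(\sigma_i^{t+1}=\pm1)=\tfrac12\Big[1\pm\tanh\Big(\beta\sum_jJ_{ij}\sigma_j^t\Big)\Big],\qquad T=\beta^{-1}>0. \tag{1}$$

There are $p$ patterns with independent unbiased entries $\xi_i^k=\pm1$, and the first $c\ge3$ of them form a cycle. The couplings are $J_{ii}=J_0\in\mathbb R$ and, for $i\neq j$,

$$J_{ij}=\frac1N\sum_{k,l\le c}\xi_i^kA_{kl}\xi_j^l+\frac1N\sum_{k=c+1}^p\xi_i^k\xi_j^k,\qquad A_{kl}=\nu\delta_{kl}+(1-\nu)(\delta_{k,l+1}+\delta_{k,l-1}). \tag{2}$$

Here $0\le\nu\le1$, and indices and distances in the sequence are taken modulo $c$.

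At finite loading, $N\to\infty$ first. The state is then the mean activity $s^t(\xi)\in[-1,1]$ of the units with pattern entries $\xi\in\{\pm1\}^c$. With $K=\beta J_0$ and $\mathbb E$ the average over $\xi$, it obeys [7, equations (20) and (21)]

$$s^{t+1}=\frac{1+s^t}2\tanh(\beta\xi\cdot Am^t+K)+\frac{1-s^t}2\tanh(\beta\xi\cdot Am^t-K),\qquad m_k^t=\mathbb E[\xi_ks^t]. \tag{3}$$

A *stationary state* is a pair $(s,s')$ exchanged by this map, with overlaps $(m,m')$. It is a *fixed point* if $s=s'$, and it is *ordered* if $(m,m')\ne0$. It is *stable* if the Jacobian of the two-step map has spectral radius at most one, so marginal states are included.

Shifting the pattern labels by $d$ gives another stationary state $(s_d,s'_d)$. The correlation coefficient is

$$C_d=\frac{\mathbb E[s\,s_d+s's'_d]}{\mathbb E[s^2+s'^2]},$$

which for fixed points is that of [3,7]. We also set

$$\Lambda_+=2\beta(2-\nu),\qquad\Lambda_-=2\beta(2-3\nu),\qquad\tau_\pm=\tfrac12\Lambda_\pm(1\pm\tanh K)-1,\qquad\gamma=e^{-2K},$$

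so that $\pm2\beta A\le\Lambda_\pm$. We write $\tau$ for $\tau_+$. For $J_0\ge0$ it increases with $\beta$ and vanishes at a unique temperature $T_c$. For $J_0=0$, $T_c=2-\nu$ and $\tau=T_c/T-1$.

Below, $\|\cdot\|$ is the Euclidean norm. The constants $C$ and those in $O(\cdot)$ depend only on $(\beta,\nu,J_0)$, locally uniformly, and never on $c$ or on the state.

## 3. Stability and the expansion in small overlaps

### 3.1. The stability condition

For a pair $(s,s')$ put

$$r=\tfrac12(s+s',\,s-s'),\qquad u_k=(u_k^+,u_k^-)=\mathbb E[\xi_kr],\qquad w=Bu,\qquad X=\sum_k\xi_kw_k\in\mathbb R^2,$$

where $B$ acts as $\pm2\beta A$ on $u^\pm$. Bessel's inequality gives $\|u\|^2\le\mathbb E|r|^2\le1$. Define

$$\Psi(x)=\ln\sum_{\sigma,\sigma'=\pm1}e^{x_+(\sigma+\sigma')/2+x_-(\sigma-\sigma')/2+K\sigma\sigma'}=\ln\big(2e^K\cosh x_++2e^{-K}\cosh x_-\big).$$

Its Hessian is positive definite, and its derivatives of every positive order are bounded. Let $M$ be the matrix with $2\times2$ blocks $M_{jk}=\mathbb E[\xi_j\xi_k\nabla^2\Psi(X)]$.

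The first lemma adapts the usual Lyapunov argument for symmetric synchronous networks [13,14] to the recursion (3).

**Lemma 1.**

(i) *Every accumulation point of an orbit of (3) has period one or two.*

(ii) *The stationary states are the solutions of $r=\nabla\Psi(X)$. Such a state is stable if and only if $B\le M^{-1}$. Stable states exist.*

(iii) *Every stationary state is a fixed point if $\nu\ge2/3$, or if $J_0\ge0$ and $\Lambda_-\le2$.*

*Proof.* Let $\Psi^*$ be the Legendre transform of $\Psi$, and consider the symmetric function

$$F(s,s')=\mathbb E\Psi^*(r)-\tfrac12u\cdot Bu=\mathbb E\Psi^*(r)-\beta\,m\cdot Am'.$$

It is bounded below. The second derivative of $\Psi^*$ in $s'$ is at least $1/\mathrm{Var}\,\sigma'\ge1$, the variance being taken in the two-spin law that defines $\Psi$.

The equation $\partial F/\partial s'=0$ says that the field on $\sigma'$ in this law is $\beta\xi\cdot Am$. Averaging the conditional mean of $\sigma'$ over $\sigma$ gives (3). Thus $s^{t+1}$ minimises $F(s^t,\cdot)$, and

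$$F(s^{t-1},s^t)-F(s^t,s^{t+1})\ge\tfrac12\mathbb E(s^{t+1}-s^{t-1})^2 .$$

This proves (i) and identifies the stationary states with the critical points of $F$.

Let $H$ be the Hessian of $F$ at such a point, written in blocks with respect to $(s,s')$. The two-step Jacobian is $H_{11}^{-1}H_{12}H_{22}^{-1}H_{21}$. It is similar to $WW^{\mathsf T}$, where $W=H_{11}^{-1/2}H_{12}H_{22}^{-1/2}$, so stability is equivalent to $H\ge0$. This means that

$$\mathbb E[f\cdot(\nabla^2\Psi(X))^{-1}f]\ge x\cdot Bx,\qquad x_k=\mathbb E[\xi_kf],$$

for every variation $f$ of $r$. For given $x$, the left side has minimum $x\cdot M^{-1}x$, attained at $f=\nabla^2\Psi(X)\sum_k\xi_k(M^{-1}x)_k$. The map (3) does not increase $F$ and sends the cube into a compact subset of its interior. Hence $F$ has an interior minimum, which is stable.

For (iii), $r_-$ has the sign of $X_-$, and $\mathbb E[X_-r_-]=u^-\cdot w^-\le\Lambda_-\|u^-\|^2$. This forces $r_-=0$ if $\Lambda_-\le0$. If $K\ge0$, then $|r_-|\le\tanh(|X_-|/2)$, so $\mathbb E[X_-r_-]>2\mathbb Er_-^2\ge2\|u^-\|^2$ unless $r_-=0$. ∎

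In particular, the paramagnet is unstable if $\tau_+>0$, or if $\tau_->0$ and $c$ is large.

### 3.2. The expansion

For a stationary state let $\chi=\mathbb E\nabla^2\Psi(X)$ and $\Gamma=\mathbb E\nabla^4\Psi(X)$. Square brackets after $\Gamma$ denote contraction. Put $\partial_k=w_k\cdot\nabla$ and $\mathcal D_k=\partial_k-\frac13\partial_k^3$.

**Lemma 2.** *One has $M\ge C^{-1}$, $M_{kk}=\chi$ and $C^{-1}|u_k|\le|w_k|\le C|u_k|$. Moreover,*

$$u_k=\chi w_k-\tfrac13\Gamma[w_k,w_k,w_k]+O(|w_k|^5), \tag{4}$$

$$M_{jk}=\mathbb E[\mathcal D_j\mathcal D_k\nabla^2\Psi(X)]+O\big(|w_j||w_k|(|w_j|^4+|w_k|^4)\big),\qquad j\neq k. \tag{5}$$

*Proof.* For $Y=\sum\xi_kv_k$ we have $\mathbb E|Y|^4\le3\|v\|^4$, so $\mathbb E[|Y|^2;\,|X|>\rho]\le C\|v\|^2/\rho$. On the disc $|X|\le\rho$ the Hessian of $\Psi$ is uniformly positive. Taking $\rho$ large gives $M\ge C^{-1}$. Next,

$$u_k=\Big(\tfrac12\int_{-1}^1\mathbb E\nabla^2\Psi(X-\xi_kw_k+tw_k)\,dt\Big)w_k,$$

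and Chebyshev's inequality shows that the matrix lies between $C^{-1}$ and $C$.

Define commuting operators $\mathcal E_k^\pm f(x)=\frac12[f(x+w_k)\pm f(x-w_k)]$. Averaging $f(X)$ over $\xi_k$ applies $\mathcal E_k^+$ to $f$, and averaging $\xi_kf(X)$ applies $\mathcal E_k^-$. Taylor's formula gives

$$\|(\mathcal E_k^--\mathcal E_k^+\mathcal D_k)f\|_\infty\le C|w_k|^5\|\nabla^5f\|_\infty .$$

With $f=\nabla\Psi$ this is (4). For (5), use

$$\mathcal E_j^-\mathcal E_k^--\mathcal E_j^+\mathcal D_j\mathcal E_k^+\mathcal D_k=(\mathcal E_j^--\mathcal E_j^+\mathcal D_j)\mathcal E_k^-+\mathcal E_j^+\mathcal D_j(\mathcal E_k^--\mathcal E_k^+\mathcal D_k),$$

where $\mathcal E_k^-$ supplies a factor $|w_k|$ and $\mathcal D_j$ a factor $|w_j|$. ∎

It is convenient to pass to *normal coordinates*. Choose an orthogonal matrix $V$ such that

$$V^{\mathsf T}\chi^{1/2}\,\mathrm{diag}(1,-1)\,\chi^{1/2}V=\mathrm{diag}(\kappa_+,-\kappa_-),\qquad C^{-1}\le\kappa_\pm\le C.$$

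With $P=\chi^{-1/2}V$, replace $u_k$, $w_k$ and $\Psi$ by $P^{\mathsf T}u_k$, $P^{-1}w_k$ and $\Psi\circ P$. Lemma 2 and the stability condition keep their form. Now $\chi=I$ and $B=B_+\oplus B_-$, where $B_\pm=\pm2\beta\kappa_\pm A$.

In these coordinates we write $u_k=(a_k,b_k)$ and $M=I+R$. The component of $\Gamma$ with $n$ derivatives in the first variable and $4-n$ in the second is $\Gamma_{n,4-n}$. With $S(x)=\sum_ku_k\otimes x_k$, Lemma 2 gives

$$(Bu)_k=u_k+\tfrac13\Gamma[u_k,u_k,u_k]+O(|u_k|^5), \tag{6}$$

$$(Rx)_j=\Gamma[u_j,S(x)]-\Gamma[u_j,u_j,x_j]+O\Big(|u_j|\sum_k(|u_j|^2+|u_k|^2)|u_k||x_k|\Big). \tag{7}$$

Since $M^{-1}=I-R+RM^{-1}R$, a stable state satisfies

$$\bar x\cdot(B-I)x+\bar x\cdot Rx\le C\|Rx\|^2\qquad\text{for all complex }x. \tag{8}$$

The next lemma is the central estimate. Its test vector multiplies the profile by a phase that winds once around the circle, at a rate set by the profile itself. Balancing a test function in this way is in the spirit of Hersch's eigenvalue bound [15].

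**Lemma 3.** *A stable state satisfies, in normal coordinates,*

$$\kappa_\pm\Lambda_\pm\le1+C(\|u\|_\infty^2+c^{-2}). \tag{9}$$

*If $a\ne0$, it also satisfies*

$$\sum_k\Big(-\tfrac23\Gamma_{40}a_k^4-\Gamma_{31}a_k^3b_k+\tfrac13\Gamma_{13}a_kb_k^3\Big)\le\frac C{\|a\|^4}\sum_k|u_k|^6. \tag{10}$$

*The same holds with the two coordinates exchanged.*

*Proof.* The three largest eigenvalues of $B_+$ are $\kappa_+\Lambda_+-O(c^{-2})$. The span of the corresponding eigenvectors contains a unit vector $y$ orthogonal to $a$ and $b$. For $x=(y,0)$ we have $S(x)=0$, so $\|Rx\|\le C\|u\|_\infty^2$ by (7). Then (8) gives (9). The argument for $B_-$ is the same.

For (10), put $\Sigma_n=\sum_k|u_k|^n$ and $E=\Sigma_6/\|a\|^4$. Note that $\Sigma_4^2\le\Sigma_2\Sigma_6\le C\Sigma_6$. Take

$$x_k=(\eta_ka_k,0),\qquad\eta_k=\exp\Big(\frac{2\pi\mathrm i}{\|a\|^2}\sum_{j=1}^ka_j^2\Big).$$

The phase is $c$-periodic, and $|\eta_k-\eta_{k-1}|\le2\pi a_k^2/\|a\|^2$.

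We first show that $S(x)=O(\Sigma_4/\|a\|^2)$. The entry $\sum\eta_ka_k^2$ is $\|a\|^2$ times a Riemann sum for $\int_0^1e^{2\pi\mathrm it}dt=0$, with steps $a_k^2/\|a\|^2$. It therefore obeys the bound. For the other entry, summation by parts gives

$$\sum_k\eta_k\big(b_k(Aa)_k-a_k(Ab)_k\big)=(1-\nu)\sum_k(\eta_k-\eta_{k+1})(b_ka_{k+1}-a_kb_{k+1})=O(\Sigma_4/\|a\|^2).$$

By (6), the left side equals $(2\beta)^{-1}(\kappa_+^{-1}+\kappa_-^{-1})\sum\eta_ka_kb_k+O(\Sigma_4)$. This proves the bound on $S(x)$, and (7) now gives $\|Rx\|^2=O(E)$.

To evaluate $\bar x\cdot Rx$, insert (5). Its remainder contributes $O(\Sigma_6)$. Extend the sum of the main terms to $j=k$. The extended sum is bilinear in the tensors $\sum w_k\otimes x_k$ and $\sum w_k^{\otimes3}\otimes x_k$ and their conjugates. Both tensors are $O(\Sigma_4/\|a\|^2)$, so the extended sum is $O(E)$. Subtracting the diagonal terms again,

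$$\bar x\cdot Rx=-\sum_k\big(\Gamma_{40}a_k^4+2\Gamma_{31}a_k^3b_k+\Gamma_{22}a_k^2b_k^2\big)+O(E).$$

Finally,

$$\bar x\cdot(B-I)x=a\cdot(B_+-I)a-2\beta\kappa_+(1-\nu)\sum_ka_ka_{k+1}|\eta_{k+1}-\eta_k|^2 .$$

The last sum is $O(E)$. By (6), the first term is

$$\tfrac13\sum_k\big(\Gamma_{40}a_k^4+3\Gamma_{31}a_k^3b_k+3\Gamma_{22}a_k^2b_k^2+\Gamma_{13}a_kb_k^3\big)+O(\Sigma_6).$$

The terms in $\Gamma_{22}$ cancel in (8), and (10) follows. Exchanging the coordinates changes only the sign of an error term. ∎

### 3.3. Regular parameters

When all overlaps are small, $X$ is nearly Gaussian. For $q_\pm\ge0$ and independent standard normal variables $Z_\pm$, let

$$G(q)=\mathbb E\Psi(\sqrt{q_+}Z_+,\sqrt{q_-}Z_-).$$

Subscripts on $G$ denote derivatives in $q_\pm$. Each such derivative acts on $\Psi$ as $\frac12\partial_\pm^2$.

Call $q$ *admissible* if, for both signs $\omega$, $2\Lambda_\omega G_\omega(q)\le1$, with equality when $q_\omega>0$. Call the parameters $(T,\nu,J_0)$ *exceptional* if some admissible $q$ and some sign $\omega$ satisfy one of the following:

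- (E1) $q_\omega=0$ and $2\Lambda_\omega G_\omega(q)=1$;
- (E2) $q_\omega>0$, $q_{-\omega}=0$ and $G_{\omega\omega}(q)=0$.

These are the branching points and spinodal points of the Gaussian problem. All other parameters are *regular*. We shall also need

$$g(x)=\partial_+\Psi(x,0)=\frac{\sinh x}{\cosh x+\gamma},\qquad g''(x)=\frac{(\gamma^2-2-\gamma\cosh x)\sinh x}{(\cosh x+\gamma)^3}.$$

**Lemma 4.**

(i) *$G_{+-}(q)<0$ when $q_+,q_->0$.*

(ii) *The exceptional parameters have Lebesgue measure zero.*

(iii) *All parameters with $J_0\ge0$, $\nu>0$ and $T\ne T_c$ are regular.*

*Proof.* (i) The identity $\ln y=\int_0^\infty(e^{-t}-e^{-ty})\,dt/t$ gives

$$\Psi(x)=\int_0^\infty\big(e^{-t}-e^{-2te^K\cosh x_+}\,e^{-2te^{-K}\cosh x_-}\big)\frac{dt}t. \tag{11}$$

The Gaussian average of each of the last two exponentials has a negative derivative in its variance, which proves (i).

(ii) Use $(\Lambda_+,\Lambda_-,K)$ as coordinates and fix $K$. Condition (E1) confines $(\Lambda_+,\Lambda_-)$ to two lines and two smooth curves. Under (E2), $1/\Lambda_\omega$ is a critical value of the restriction of $2G_\omega$ to an axis. The theorems of Sard and Fubini give the claim.

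(iii) For $K\ge0$ we have $\partial_+^2\Psi-\partial_-^2\Psi=\mathrm{Cov}(\sigma,\sigma')\ge0$, so $G_+\ge G_->0$. Since $\Lambda_-<\Lambda_+$, an admissible $q$ has $2\Lambda_-G_-<1$ and $q_-=0$. Condition (E1) then reduces to $\tau=0$. Condition (E2) fails because $g''<0$ on $(0,\infty)$, so that

$$4G_{++}(q_+,0)=q_+^{-1/2}\,\mathbb E[Z_+g''(\sqrt{q_+}Z_+)]<0.\qquad∎$$

We record a consequence of (i) and (E2). Suppose that the parameters are regular, that $q$ is admissible, and that the Hessian of $G$ in the coordinates with $q_\omega>0$ is negative semidefinite. Then

$$G_{\omega\omega}(q)<0\quad\text{whenever }q_\omega>0. \tag{12}$$

## 4. Results

### 4.1. Absence of symmetric states

Since $\|m\|\le1$, a state whose overlaps are all comparable has $m_k=O(c^{-1/2})$. The first theorem excludes such states, and every other way of spreading the overlap thinly.

**Theorem 1.** *Let $T>0$ and let $(T,\nu,J_0)$ be regular. There are $c_0$ and $\delta_0>0$ such that, for $c\ge c_0$, every stable ordered fixed point or period-two cycle of (3) satisfies*

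$$\max_k\max(|m_k|,|m_k'|)\ge\delta_0,\qquad\frac1c\sum_{d=0}^{c-1}C_d\le1-\frac{\delta_0^2}4.$$

*Proof.* Suppose that there is a sequence of stable states with $c\to\infty$, $u\neq0$ and $\|u\|_\infty\to0$. Along a subsequence the covariance of $X$ converges, and $X$ converges in law to the centred Gaussian vector with the limiting covariance.

*Step 1: the limit has independent components.* In the original coordinates, the symmetry of $A$ gives $u^+\cdot w^-+u^-\cdot w^+=0$. Equivalently,

$$\mathbb E[X_-\partial_+\Psi(X)+X_+\partial_-\Psi(X)]=0.$$

The integrand grows at most linearly, so the identity passes to the limit. The integrand is also $X_+X_-$ times a positive function that is even in each variable. Given $|X_+|$ and $|X_-|$, a Gaussian vector with non-zero covariance favours the value of $\mathrm{sgn}(X_+X_-)$ that agrees with that covariance. Hence the limiting covariance matrix is diagonal, say $\mathrm{diag}(q_+,q_-)$.

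It follows that $\chi\to\mathrm{diag}(2G_+,2G_-)$. We may choose normal coordinates with $V\to I$, and then

$$\kappa_\pm\to2G_\pm,\qquad\|a\|^2\to2G_+q_+,\qquad\|b\|^2\to2G_-q_-,\qquad a\cdot b\to0,$$

$$\Gamma_{40}\to\frac{G_{++}}{G_+^2},\qquad\Gamma_{22}\to\frac{G_{+-}}{G_+G_-},\qquad\Gamma_{04}\to\frac{G_{--}}{G_-^2},\qquad\Gamma_{31},\Gamma_{13}\to0.$$

*Step 2: $q$ is admissible.* The two inequalities follow from (9). By (6),

$$\|a\|^2+o(1)=a\cdot B_+a\le\kappa_+\Lambda_+\|a\|^2,$$

which gives equality if $q_+>0$. The same applies to $b$.

*Step 3: the cubic term is focusing.* Consider the span of $(a,0)/\|a\|$ and $(0,b)/\|b\|$, omitting a vector if the corresponding $q_\omega$ vanishes. On this space $B=I+o(1)$, by (6). By (7), $R$ maps the space into itself up to $o(1)$, and acts by the corresponding principal submatrix of

$$\begin{pmatrix}\Gamma_{40}\|a\|^2&\Gamma_{22}\|a\|\|b\|\\ \Gamma_{22}\|a\|\|b\|&\Gamma_{04}\|b\|^2\end{pmatrix}.$$

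If the limiting submatrix had an eigenvalue $\lambda>0$, there would be unit vectors $x$ with $x\cdot Bx\to1$ and $x\cdot M^{-1}x\to(1+\lambda)^{-1}$. This contradicts stability. The submatrix is therefore negative semidefinite, and (12) holds.

*Step 4: contradiction.* If $q_+>0$, then $\Gamma_{40}$ has a negative limit, $\|a\|$ is bounded below, and $\Sigma_6=o(\Sigma_4)$. Thus (10) gives $\sum a_k^4=o(\Sigma_4)$.

If $q_+=0$, the failure of (E1) makes $I-B_+$ uniformly positive. Then (6) gives $\|a\|^2=O(\Sigma_6)$, and again $\sum a_k^4=o(\Sigma_4)$.

The same two cases apply to $b$. This is impossible, because $0<\Sigma_4\le2\sum(a_k^4+b_k^4)$.

We have shown that $|u_k|\ge\delta_0$ for some $k$, in the original coordinates, which gives the first assertion. For the second, let $\bar r$ be the average of $r$ over all shifts. It is the orthogonal projection of $r$ on the shift-invariant functions. Its overlaps all equal $\bar u=c^{-1}\sum u_j$, and $|\bar u|\le c^{-1/2}$. Hence, for large $c$,

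$$1-\frac1c\sum_dC_d=\frac{\mathbb E|r-\bar r|^2}{\mathbb E|r|^2}\ge|u_k-\bar u|^2\ge\frac{\delta_0^2}4.\qquad∎$$

### 4.2. Finite span of the correlations

Theorem 1 would still allow a weak background spread over the whole sequence, in addition to the large overlaps. We now exclude it in two regimes.

**Theorem 2.** *Let $T>0$, and assume one of the following:*

- *(a) $2/3\le\nu<1$, and the parameters are regular;*
- *(b) $0<\nu<1$, $J_0\ge0$ and $0<\tau\le1/5$. If $J_0=0$, it is enough that $\frac23T_c\le T<T_c$.*

*Then there are $c_0$ and $C$ such that, for $c\ge c_0$, every stable ordered fixed point has a set $\mathcal K$ of at most $C$ patterns with*

$$|m_k|\le e^{-\mathrm{dist}(k,\mathcal K)/C}\quad\text{for all }k,\qquad\qquad\sum_{d=0}^{c-1}|C_d|\le C.$$

In case (a) this covers all stable ordered states, by Lemma 1(iii).

For a fixed point, $b=0$ and $M$ does not couple the two components. We keep only the first component, so that $w=2\beta Am$ and $s=g(X)$. Put

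$$\chi=\mathbb Eg'(X),\qquad\theta=-\frac{\mathbb Eg'''(X)}{\chi^3},\qquad\epsilon=1-\chi\Lambda_+,\qquad D=2\beta(1-\nu)\chi .$$

Let $\nabla$ and $\Delta$ now denote the first and second differences in $k$. Then $a=m/\sqrt\chi$, and Lemma 2 becomes

$$D\Delta m_k=\epsilon m_k-\tfrac13\theta m_k^3+O(|m_k|^5), \tag{13}$$

$$B_+=1-\epsilon+D\Delta,\qquad R_{jk}=-m_jm_k\big(\theta+O(m_j^2+m_k^2)\big)\quad(j\neq k). \tag{14}$$

*Proof of Theorem 2.* The main point is that $\epsilon\ge\epsilon_0>0$ for all large $c$.

Some arc of $L=\lfloor\sqrt c\rfloor$ sites has $\sum m_k^2\le L/c$. Testing (8) with a tent function on that arc, and using $|R_{jk}|\le C|m_jm_k|$, gives $\epsilon\ge-C(L^{-2}+L/c)$. If no $\epsilon_0$ exists, there is therefore a sequence of stable ordered fixed points with $c\to\infty$ and $\epsilon\to0$.

Centre each of them at its largest overlap. By Theorem 1, a subsequence converges pointwise to a non-zero $m\in\ell^2(\mathbb Z)$, with $\chi$, $\theta$ and $D$ converging as well. The limit satisfies

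$$\Delta m_k=-\lambda m_k^3+O(|m_k|^5),\qquad\lambda=\theta/(3D).$$

It cannot vanish at two consecutive sites, since it would then vanish everywhere. Put $v_k=m_{k+1}-m_k$. We exclude each sign of $\lambda$.

*Case $\lambda>0$.* The quantity $E_k=\frac12v_k^2+\frac\lambda4m_k^2m_{k+1}^2$ is positive, and

$$E_k-E_{k-1}=(v_k+v_{k-1})\Big[\tfrac12\Delta m_k+\tfrac\lambda4m_k^2(2m_k+\Delta m_k)\Big]=O\big((|v_k|+|v_{k-1}|)|m_k|^5\big).$$

Either $|m_{k-1}|\ge|m_k|/2$ or $|v_{k-1}|\ge|m_k|/2$. Hence $m_k^2$, $|v_{k-1}|$ and $|v_k|$ are all bounded by a constant times $E_{k-1}^{1/2}$. So $|E_k/E_{k-1}-1|$ is bounded by a constant times $|m_k|^3$, which is summable. Thus $E_k$ has a positive limit, contradicting $m_k\to0$.

*Case $\lambda=0$.* There are arbitrarily large $k$ with $U:=|m_k|=\sup_{j\ge k}|m_j|>0$. Put $t=\sum_{j\ge k}m_j^2$. For $j\ge k$,

$$|v_j|\le\sum_{l>j}|\Delta m_l|\le CU^3t .$$

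Thus $|m_j|\ge U/2$ on at least $(2CU^2t)^{-1}$ of these sites, and so $t^2\ge1/(8C)$. This fails for large $k$.

*Case $\lambda<0$, under (b).* With $z=(\cosh x+\gamma)^{-1}\le g'(0)$, differentiation gives

$$g'=\gamma z+(1-\gamma^2)z^2,\qquad g'''=g'-6g'^2+3z^2,\qquad z^2\le g'(0)\,g'.$$

By Jensen's inequality, $\mathbb Eg'''\le\chi\,(1+3g'(0)-6\chi)$. In the limit, $\chi=g'(0)/(1+\tau)\ge\frac56g'(0)$, and $g'(0)\ge\frac12$. So $\theta\ge0$ and this case does not occur. If $J_0=0$, then $g'''=g'-3g'^2$ and $\chi\ge\frac13$, with the same conclusion.

*Case $\lambda<0$, under (a).* For large $k$, $\Delta m_k$ has the sign of $m_k$. The positive and negative parts of $m$ are then convex and tend to zero, so both are non-increasing. Up to a global sign, $m$ is thus eventually positive, decreasing and convex. In that range,

$$v_k^2-v_{k+1}^2\le2|v_k|\,\Delta m_{k+1}\le Cm_{k+1}^3(m_k-m_{k+1}).$$

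Summation gives $|v_k|\le Cm_k^2$. Hence $1/m_{k+1}-1/m_k\le C$, and $m_k\ge1/(Ck)$ for large $k$.

For $\nu\ge2/3$ we have $B_+\ge0$, so stability implies $B_+MB_+\le B_+$. With $y=B_+x$ this gives

$$y\cdot Ry\le x\cdot B_+(I-B_+)x\le x\cdot(I-B_+)x=\epsilon\|x\|^2+D\|\nabla x\|^2 .$$

Let $x$ be the tent of height one on $[n,3n]$, and pass to the limit along the sequence. The right side tends to $2D/n$. In the limit $y\ge0$ and $\sum y_k=n$. Since $\theta<0$ and $m_k\ge1/(Ck)$, (14) bounds the left side below by a positive constant for all large $n$. This is a contradiction.

We have proved that $\epsilon\ge\epsilon_0$. By (13), and because $A$ has non-negative entries,

$$|m_k|\le(1-\epsilon_0)\max_{|j-k|\le1}|m_j|+C|m_k|^3 .$$

Choose $\rho>0$ with $C\rho^2\le\epsilon_0/2$, and let $\mathcal K=\{k:|m_k|>\rho\}$. This set has at most $\rho^{-2}$ elements. Iterating the inequality outside it gives $|m_k|\le(1-\epsilon_0/2)^{\mathrm{dist}(k,\mathcal K)}$.

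Finally, let $n=\mathrm{dist}(d,\mathcal K-\mathcal K)$. Truncate $X$ to the patterns at distance less than $n/2$ from $\mathcal K$. This changes $g(X)$ by at most $Ce^{-n/C}$ in $L^2$. The truncated field and its shift by $d$ are independent, and $g$ is odd. Since $\mathbb Es^2\ge\delta_0^2$, we obtain $|C_d|\le Ce^{-n/C}$. The sum over $d$ is bounded because $\mathcal K-\mathcal K$ has bounded size. ∎

### 4.3. The profile near the transition

**Theorem 3.** *Fix $0<\nu<1$ and $J_0\ge0$. Let $T\uparrow T_c$ and $c\to\infty$ in such a way that $c\tau\to\infty$, and choose any stable stationary states. These are eventually ordered fixed points. Put*

$$\ell=\frac{6(1-\nu)}{(2-\nu)\,\tau},\qquad m_*=\Big(\frac\tau{(1+\gamma)(2-\gamma)\,\ell}\Big)^{1/2}.$$

*Then, for suitable signs and centres $k_0$,*

$$\max_k\Big|\pm\frac{m_k}{m_*}-\mathrm{sech}\frac{\mathrm{dist}(k,k_0)}\ell\Big|\to0,\qquad\max_{1\le d\le c/2}\Big|C_d-\frac{d/\ell}{\sinh(d/\ell)}\Big|\to0.$$

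Thus the span diverges as $(T_c-T)^{-1}$, and the self-interaction enters it only through $\tau$. The largest overlap vanishes linearly in $T_c-T$, instead of as a square root.

*Proof.* At $T_c$ we have $\Lambda_-<\Lambda_+=1+\gamma\le2$, so Lemma 1(iii) applies nearby. The paramagnet is unstable because $\tau>0$. Write

$$\mu=\|m\|^2,\qquad\delta=\|m\|_\infty,\qquad D_0=\frac{1-\nu}{2-\nu},\qquad\theta_0=-\frac{g'''(0)}{g'(0)^3}=(1+\gamma)(2-\gamma),$$

with $\theta_0$ evaluated at $T_c$.

*Step 1: the scales.* The function $g$ is bounded and strictly concave on $(0,\infty)$, and $g'''(0)<0$. Hence $xg-g^2/g'(0)\ge g^4/C$. On the other hand,

$$\mathbb E[Xg(X)]=m\cdot w\le\Lambda_+\mu\le\frac{1+\tau}{g'(0)}\,\mathbb Eg(X)^2 .$$

Together these give $\mu\le\mathbb Eg(X)^2\le C\tau$. Taylor expansion now yields $D\to D_0$, $\theta\to\theta_0$ and

$$\epsilon=\tfrac12\theta_0\mu-\tau+O(\tau^2). \tag{15}$$

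Multiplying (13) by $m_k$ and summing gives $D\|\nabla m\|^2+\epsilon\mu=O(\delta^2\mu)$. Combined with (9), this shows that $|\epsilon|$ and $\|\nabla m\|^2/\mu$ are at most $C(\delta^2+c^{-2})$. Therefore

$$\delta^2\le\mu/c+2\|m\|\,\|\nabla m\|\le C\tau(\delta+c^{-1}),$$

and so $\delta\le C\tau$. It follows that $\epsilon=O(\tau^2)$, and (15) gives $\mu/\tau\to2/\theta_0$. Inequality (10) with $b=0$ gives $\delta\ge\mu/C$. Thus $\delta$ is of exact order $\tau$.

*Step 2: the local limits.* Pass to a subsequence on which $\epsilon/\tau^2\to\epsilon_*$. Take any centres $k_0$ at which $|m_{k_0}|/\tau$ is bounded below, and regard $m_k/\tau$ as a function of $y=\tau(k-k_0)$. By (13), this function and its first two difference quotients are bounded. A subsequence converges locally uniformly to a non-zero, bounded, square-integrable solution of

$$D_0U''=\epsilon_*U-\tfrac13\theta_0U^3 .$$

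Its first integral is $D_0U'^2=\epsilon_*U^2-\theta_0U^4/6$. Hence $\epsilon_*>0$, and $U$ is a translate of $\pm(6\epsilon_*/\theta_0)^{1/2}\,\mathrm{sech}\big(y\sqrt{\epsilon_*/D_0}\big)$.

*Step 3: there is only one peak.* For a real unit vector $x$ orthogonal to $m$, (14) gives $(Rx)_j=\theta m_j^2x_j$ up to an error of norm $O(\tau^3)$. So (8) implies

$$-D\|\nabla x\|^2-\epsilon\|x\|^2+\theta\sum_km_k^2x_k^2\le C\tau^3. \tag{16}$$

For $x_k=\tau^{1/2}\phi(\tau(k-k_0))$, with $\phi$ smooth and compactly supported, the left side divided by $\tau^2$ tends to

$$\int\big(-D_0\phi'^2-\epsilon_*\phi^2+\theta_0U^2\phi^2\big)\,dy .$$

At $\phi=U$ this form equals $\frac23\theta_0\int U^4>0$, so it is positive for a suitable cutoff of $U$.

Suppose that two centres as in Step 2 had a separation much larger than $1/\tau$. They would provide two such vectors with separated supports. A normalised combination of them orthogonal to $m$ would violate (16).

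Now let $k_0$ maximise $|m_k|$. We have shown that for every $\zeta>0$ there is an $L$ such that, eventually, $|m_k|\le\zeta\tau$ at distances greater than $L/\tau$ from $k_0$. For small $\zeta$, (13) gives $D\Delta|m|\ge\frac12\epsilon|m|$ on that arc. The maximum principle then bounds $|m_k|/\tau$ by a fixed decaying exponential in $\tau\,\mathrm{dist}(k,k_0)$. The convergence to $U$ is therefore uniform and also holds in $L^2$.

*Step 4: the constants.* We obtain $2/\theta_0=\int U^2=12\sqrt{\epsilon_*D_0}/\theta_0$, that is, $\epsilon_*=1/(36D_0)$. This value is independent of the subsequence and gives $\ell$ and $m_*$.

The function $g(X)$ differs from its linear part $\sum m_k\xi_k$ by $O(\mu^{3/2})$ in $L^2$. Hence $C_d=\mu^{-1}\sum_km_km_{k+d}+o(1)$, uniformly in $d$. It remains to use $\int\mathrm{sech}\,x\;\mathrm{sech}(x+y)\,dx=2y/\sinh y$. ∎

### 4.4. Extensive loading

We return to the finite network (1), (2). The next theorem allows an extensive number of patterns, all of which may belong to the sequence.

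**Theorem 4.** *Let $T>0$, let the parameters be regular, and assume $\max(\tau_+,\tau_-)>0$. There are positive constants $c_0,\alpha_0,\delta_0,\rho$ such that the following holds for large $N$ and $c_0\le c\le p\le\alpha_0N$, with probability at least $1-e^{-\rho N}$ over the patterns. In the stationary chain, the event*

$$\mathcal S=\Big\{\Big|\frac1N\sum_i\xi_i^k\sigma_i^t\Big|\le\delta_0\ \text{ for all }k\le p\text{ and }t=0,1\Big\}$$

*has probability at most $e^{-\rho N}$.*

*Proof.* The stationary law of two consecutive configurations is proportional to $\exp(\beta\sigma\cdot J\sigma')$ [13]. Extend $A$ by the identity to all $p$ patterns, which preserves $\pm2\beta A\le\Lambda_\pm$. Let $u$ be the vector of empirical overlaps of $\frac12(\sigma+\sigma',\sigma-\sigma')$. Then

$$\beta\,\sigma\cdot J\sigma'=\tfrac N2u\cdot Bu+K\sigma\cdot\sigma'+O(p).$$

We compare the total weight $\mathcal Z$ with the weight $\mathcal Z_{\mathcal S}$ of $\mathcal S$. The covering argument is of the kind used for the Hopfield model in [16].

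Let $\Phi_*$ be the maximum of $G(q)-\sum_\omega q_\omega/(2\Lambda_\omega)$. If $\Lambda_-\le0$, we set $q_-=0$ and $w^-=0$ throughout and omit the corresponding terms. The maximum is attained at an admissible $q$. By hypothesis $q\ne0$, and (12) holds at $q$.

For any $w$ of bounded norm, let $X=\sum\xi_kw_k$. Let $Z$ be an independent Gaussian vector with the same covariance, and put $X_t=\sqrt tX+\sqrt{1-t}Z$. Differentiate $\mathbb E\Psi(X_t)$, and apply Gaussian integration by parts and the Taylor estimate in the proof of Lemma 2. The result is

$$\mathbb E\Psi(X)=\mathbb E\Psi(Z)-\frac16\int_0^1t\sum_k\mathbb E\,\partial_k^4\Psi(X_t)\,dt+O\Big(\sum_k|w_k|^6\Big). \tag{17}$$

Šidák's inequality [17] states that $\mathrm{Prob}(|Z_+|\le x,|Z_-|\le y)\ge\mathrm{Prob}(|Z_+|\le x)\,\mathrm{Prob}(|Z_-|\le y)$ for any centred Gaussian pair. With (11) it gives

$$\mathbb E\Psi(Z)\le G(\|w^+\|^2,\|w^-\|^2). \tag{18}$$

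We use three standard facts [18]:

- For $p\le N$, the pattern matrix has norm at most $C\sqrt N$, except with exponentially small probability. In that case $\|u\|\le C$.
- A subset of a ball of fixed radius in $\mathbb R^{2p}$ has a $\zeta$-net of at most $(C/\zeta)^{2p}$ points.
- The mean of $N$ independent, uniformly sub-Gaussian variables deviates by more than $\zeta$ from its expectation with probability at most $2e^{-N\zeta^2/C}$.

The last fact applies to $\Psi_N(w)=N^{-1}\sum_i\Psi(\sum_k\xi_i^kw_k)$, because $\Psi$ is Lipschitz. We take $\alpha_0$ so small in terms of $\zeta$ that the union bounds below leave an exponentially small probability, and that $\alpha_0\ln(C/\zeta)\le\zeta$.

*Upper bound on $\mathcal Z_{\mathcal S}$.* For $w^\omega=\Lambda_\omega u^\omega$ we have

$$\tfrac12u\cdot Bu\le w\cdot u-\sum_\omega\frac{\|w^\omega\|^2}{2\Lambda_\omega}.$$

On $\mathcal S$, this $w$ lies in the set $\{\|w\|\le C,\ \|w\|_\infty\le C\delta_0\}$. Replace it by a point of a fixed $\zeta$-net of that set, at a cost $C\zeta$. For each net point, the sum of $\exp(Nw\cdot u+K\sigma\cdot\sigma')$ over all configurations is $\exp(N\Psi_N(w))$. Concentration, (17) and (18) then give

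$$N^{-1}\ln\mathcal Z_{\mathcal S}\le\Phi_*+C\delta_0^2+C\zeta .$$

*Lower bound on $\mathcal Z$.* Fix a smooth $\phi\neq0$ supported in $(0,1)$. For $c\ge2L+2$, take

$$w_k^+\propto\phi(k/L),\qquad w_k^-\propto(-1)^k\phi(k/L-1),\qquad\|w^\omega\|^2=q_\omega .$$

The supports are disjoint, so $X_+$ and $X_-$ are independent. As $L\to\infty$, $\mathbb E\,\partial_\omega^4\Psi(X_t)\to4G_{\omega\omega}(q)$ uniformly in $t$. By (12) and (17), there is a $\rho_1>0$ such that $\mathbb E\Psi(X)\ge G(q)+\rho_1/L$ for large $L$.

Let $v_k=\mathbb E[\xi_k\nabla\Psi(X)]$. It vanishes where $w_k=0$, and $v^\omega=0$ if $q_\omega=0$. The expansion (4) does not use stationarity, so $v_k=\chi w_k+O(L^{-3/2})$, with $\chi$ diagonal. Hence $\sum_k(v_{k+1}^\pm\mp v_k^\pm)^2=O(L^{-2})$. Moreover,

$$\pm2\beta\,v^\pm\cdot Av^\pm=\Lambda_\pm\|v^\pm\|^2-2\beta(1-\nu)\sum_k(v_{k+1}^\pm\mp v_k^\pm)^2 .$$

Completing the square gives

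$$\tfrac12v\cdot Bv-w\cdot v\ge-\sum_\omega\frac{q_\omega}{2\Lambda_\omega}-\frac C{L^2}.$$

Now consider the product measure proportional to $\exp(Nw\cdot u+K\sigma\cdot\sigma')$. Under it, $u$ has total variance at most $p/N$. Its mean is an average of $N$ independent sub-Gaussian vectors with expectation $v$. A union bound over a $\frac12$-net of the unit sphere shows that this mean is within $\zeta$ of $v$, except with exponentially small probability. Jensen's inequality for the product measure therefore yields

$$N^{-1}\ln\mathcal Z\ge\Psi_N(w)+\tfrac12v\cdot Bv-w\cdot v-C\zeta\ge\Phi_*+\frac{\rho_1}L-\frac C{L^2}-C\zeta .$$

Choose $L$ large, then $\delta_0$ and $\zeta$ small, and finally $\alpha_0$. The ratio $\mathcal Z_{\mathcal S}/\mathcal Z$ is then exponentially small. ∎

## 5. Summary and conclusions

At positive temperature and regular parameters, a network that has learned a long sequence has no stable ordered state in which all overlaps are small. At finite loading this holds for fixed points and cycles alike, and for either sign of the self-interaction. In the regimes of Theorem 2, the correlations of the stable fixed points have a sum that is bounded independently of the length of the sequence. In the regime of Theorem 3, noise widens the correlated attractors according to an explicit law, and they persist up to $T_c$.

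For fixed points at $J_0=0$ and $\nu>0$, the proofs use only the first block of the condition $B\le M^{-1}$. That block is the stability condition for the asynchronous dynamics $\dot m=-m+\mathbb E[\xi\tanh(\beta\xi\cdot Am)]$. Theorems 1–3 therefore also hold for the fixed points of the model of [2–4].

The expansion indicates why the instability was not seen with short sequences. Insert a uniform profile in (13) and (15), and the longest non-constant Fourier mode in (16). To leading order near $T_c$, the uniform state is stable when

$$c\,\tau<3\pi^2\,\frac{1-\nu}{2-\nu}.$$

Extrapolated to $\nu=1/2$ and $J_0=0$, this estimate gives a symmetric phase down to about $T_c/2$ for $c=10$, but only to about $0.9\,T_c$ for $c=100$.

Several questions remain. Positive temperature cannot simply be dropped from Theorem 1, since for $\nu=1$ and $T=0=J_0$ odd mixtures of any size are stable [10]. The exceptional parameters are not treated, and the constants $c_0$, $\delta_0$ and $\alpha_0$ are not explicit. The theorems describe stable and equilibrium states, and do not determine the basin reached from a given stimulus. Finally, exponential localisation is not proved for cycles, or for fixed points with $\nu<2/3$ outside case (b) of Theorem 2. For those fixed points, at regular parameters, the proof leaves only one alternative open: a limiting profile with a defocusing tail, $\theta<0$.
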